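\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\D}{\mathcal D}
\newcommand{\Loss}{\mathcal L}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\PP}{\mathbb P}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bU}{\overline U}
\newcommand{\lr}{\leftrightarrow}

\begin{document}

\title{Screening of Critical Fluctuations in the Wavelet Conditional Renormalization Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The renormalization group assumes that a critical field stops being critical once its coarse-grained version is fixed. Marchand, Ozawa, Biroli and Mallat built a learning algorithm on this idea. They predicted that the Hessian of its likelihood stays well conditioned at phase transitions, and left the non-Gaussian case open. We prove their prediction for ferromagnets, with no small parameter. For the lattice $\varphi^4$ model in any dimension and at any coupling, the condition number at each fixed scale is bounded uniformly in the volume, through the critical point. For the critical planar Ising model with Haar wavelets, it is also bounded uniformly in the scale, apart from a bounded number of finest and coarsest scales. In both cases gradient descent converges exponentially, at a rate independent of the system size. For power-law ferromagnets we obtain an upper bound which is uniform in the scale in every dimension. These results follow from a screening inequality: when the couplings change by $t$, coarse-graining destroys only $O(t^2)$ relative entropy per site. In particular, the coarse field retains every divergent part of the Fisher information. The mixing time of the conditional Monte Carlo dynamics remains open.
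\end{abstract}

\maketitle

\section{Introduction}

At a critical point, the susceptibility of a field to changes of its energy function diverges. The renormalization group (RG) handles this by removing degrees of freedom one scale at a time \cite{wilson}. It relies on a hypothesis which has rarely been proved: when the coarse-grained field is fixed, the remaining ``fast'' variables are not critical.

Marchand, Ozawa, Biroli and Mallat \cite{mobm} made this hypothesis the basis of a learning method, the Wavelet Conditional Renormalization Group (WC-RG). It factorizes a probability distribution into conditional probabilities of wavelet fields $\overline\varphi_j$ given coarse fields $\varphi_j$, and fits each factor by maximum likelihood. The speed of the fit is governed by the Hessian
\begin{equation}\label{hess}
H_j=N_j^{-1}\big\langle \Cov(\bU_j\,|\,\varphi_j)\big\rangle ,
\end{equation}
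where $\bU_j$ is a vector of extensive local statistics and $N_j$ is the number of coarse sites. Reference~\cite{mobm} proves that a power-law spectrum gives wavelet fields with a well-conditioned covariance. It argues that $H_j$ is then well conditioned too, and supports this numerically on the $\varphi^4$ model. The proof is posed as an open problem, with two obstacles: the non-linear potentials, and the conditioning on $\varphi_j$.

The same matrix matters apart from any algorithm, because it is the Fisher information destroyed by coarse-graining. Machta {\it et al.}\ \cite{machta} observed numerically that coarse-graining preserves the information on relevant couplings. Raju, Machta and Sethna \cite{raju} explained this by arguing that conditioning screens correlations, so that (\ref{hess}) stays finite at criticality.

Two-point estimates cannot settle the question. Take for $\overline\varphi_1$ a white noise multiplied by $2+\sigma$, where $\sigma$ is a critical Ising field, and let the noise, $\sigma$ and $\varphi_1$ be independent. The wavelet spectrum is flat, yet $H_1$ diverges for the statistic $\sum\overline\varphi_1^2$. One must show that no critical order of any kind is hidden from the coarse field. This work proves it for extensive local observables of ferromagnets, including the strongly coupled $\varphi^4$ and Ising models in dimensions two and three.

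Models conditioned on block spins have been studied since Cassandro and Gallavotti \cite{cg}, and numerically in Ref.~\cite{bmo}. They have been controlled rigorously at weak coupling near the Gaussian fixed point \cite{gk}, away from criticality \cite{bco}, and for one step of particular planar transformations \cite{hk}. Van Enter, Fern\'andez and Sokal \cite{efs} showed that exceptional coarse fields can induce phase transitions at low temperature. Our bounds average over the coarse field, as (\ref{hess}) does, and they hold in that regime too. For WC-RG, Guth {\it et al.}\ \cite{guth} proved that the first conditional probability is log-concave when the kinetic energy dominates the non-convexity of the potential. Further numerical evidence is in Refs.~\cite{lm,bandini}. To our knowledge, no volume-independent bound on (\ref{hess}) was known for wavelets or block averages at a non-Gaussian critical point.

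\subsection{A Brief Introduction to Screening}

Fixing block averages destroys the correlation inequalities of a ferromagnet, so we avoid analyzing the constrained model. Instead we add a large noise to the coarse field, which can only increase an averaged conditional variance. We show that enough ferromagnetism survives this weaker conditioning for the magnetization to dominate the fluctuations of all local observables. But the magnetization can be read from the noisy coarse field, up to a sum of independent errors. Its conditional variance is thus proportional to the volume, and so are all the others. The argument never needs to locate the critical point or to identify its relevant operators.

Two classical ideas enter. Under the FKG inequality \cite{fkg}, covariances are dominated by the two-point function \cite{newman}. Bounding a posterior covariance by that of the observation noise is the information-theoretic view of stochastic localization \cite{eam}. The work lies in making them compatible with a block observation, which creates antiferromagnetic couplings.

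Section~\ref{setting} defines the models, Sec.~\ref{results} states the results, and Sec.~\ref{screening} derives the screening inequalities. The remaining proofs are in the appendices.

\section{Ferromagnets and Wavelet Conditional Models}\label{setting}

\subsection{Wavelet Coarse-Graining}

The microscopic field $\varphi_0=\varphi$ lives on a $d$-dimensional torus $\Lambda$ of side $L=2^J\ge4$. We write $Q_n(x)=x+[-n,n]^d$ and $Q_n=Q_n(0)$. Positive constants $c,C$ may change from line to line.

Let $G,\overline G$ be the subsampled low-pass and high-pass filters of a separable orthogonal wavelet transform with compact support \cite{daub}. At the scale $\ell=2^j$, with $1\le j<J$,
\[
\varphi_j=a_j^{-1}G^j\varphi ,\qquad \overline\varphi_j=a_j^{-1}\overline G\,G^{j-1}\varphi .
\]
These fields live on a torus $\Lambda_j$ of $N_j=(L/\ell)^d$ sites, and together they determine $\varphi_{j-1}$. The $a_j>0$ are fixed normalization factors. For a spectrum $|k|^{-\zeta}$, the normalization of Ref.~\cite{mobm} is $a_j\propto\ell^{\zeta/2}$.

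The rows $\psi_{j,i}$ of $G^j$ are orthonormal and supported within distance $C\ell$ of $\ell i$. Since the one-dimensional low-pass filter vanishes at frequency $\pi$,
\begin{equation}\label{unity}
\sum_{i\in\Lambda_j}\psi_{j,i}(x)=\ell^{-d/2}.
\end{equation}
We call the wavelet {\it bounded} if $|\psi_{j,i}|\le C\ell^{-d/2}$ for all $j$. Haar and Daubechies wavelets are bounded \cite{daub}.

\subsection{Ferromagnetic Fields}

We consider probability distributions
\[
p_0(d\varphi)\propto\exp\Big(\sum_{\{x,y\}}\beta_{xy}\varphi(x)\varphi(y)\Big)\prod_x\rho(d\varphi(x)),\qquad\beta_{xy}\ge0 .
\]
The probability measure $\rho$ is not a point mass, and $\int e^{\kappa t^4}\rho(dt)<\infty$ for some $\kappa>0$. It need not be even. In a {\it nearest-neighbor} model, $\beta_{xy}=\beta$ on lattice edges and vanishes otherwise. The $\varphi^4$ model of Ref.~\cite{mobm} has $d=2$ and $\rho(dt)\propto e^{-t^4+t^2}dt$. The Ising model has $\rho$ uniform on $\{\pm1\}$. Brackets $\av{\cdot}$ denote averages over $p_0$ and over any auxiliary noise.

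Given a range $R$, we say that $f$ is {\it local at $x$} if it depends only on the field in $Q_R(x)$ and $|f|\le\sum_{y\in Q_R(x)}(1+\varphi(y)^4)$.

\subsection{Conditional Coupling Model}

Let $u$ be a continuous vector-valued function of a fixed finite window of field values, with $|u(z)|\le C(1+|z|^4)$. We set
\[
\bU_j(\varphi_{j-1})=\sum_{i\in\Lambda_{j+1}}u\big(\varphi_{j-1}(4i+\cdot)\big).
\]
This includes the statistics of Ref.~\cite{mobm}: finite-range products $\overline\varphi_j\overline\varphi_j$ and $\overline\varphi_j\overline\varphi_{j+1}$, and piecewise linear or quartic potentials.

We call $u$ {\it identifiable} if, for every $\theta\ne0$, there are a field $z$ on $\mathbb Z^d$, a row $e$ of $\overline G$ and a real $t$ such that
\begin{equation}\label{ident}
\theta^T\big(\bU_j(z+te)-\bU_j(z)\big)\ne0 .
\end{equation}
The difference is a finite sum. This condition only removes parameters that have no effect on conditional probabilities. It can always be met by deleting redundant components of $u$.

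We suppose that the exponential model contains the true conditional probability $\overline p_j$, and we measure the couplings $\theta$ from their true values:
\[
\overline p_{j,\theta}(\overline\varphi_j|\varphi_j)\propto\overline p_j(\overline\varphi_j|\varphi_j)\,e^{-\theta^T\bU_j}.
\]
WC-RG minimizes the convex loss $\Loss_j(\theta)=N_j^{-1}\av{\KL(\overline p_j\|\overline p_{j,\theta})}$. Its Hessian at $\theta=0$ is (\ref{hess}).

For a function $F$ of the field and an observation $O$, define
\[
\D(F|O)=\big\langle\log\av{e^F|O}\big\rangle-\av F\ \ge0 .
\]
Then $N_j\Loss_j(\theta)=\D(-\theta^T\bU_j|\varphi_j)$, and $t^{-2}\D(tF|O)\to\frac12\av{\Var(F|O)}$ as $t\to0$. If $q_0\propto e^Fp_0$, and $p_j,q_j$ are the laws of $\varphi_j$ under $p_0,q_0$, the chain rule gives
\begin{equation}\label{chain}
\D(F|\varphi_j)=\KL(p_0\|q_0)-\KL(p_j\|q_j).
\end{equation}
Thus $\D$ is the relative entropy destroyed by coarse-graining.

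\section{Well-Conditioned Estimation at Critical Points}\label{results}

We look for constants $A,B,\Theta>0$ such that
\begin{equation}\label{cond}
\frac A2|\theta|^2\le\Loss_j(\theta)\le\frac B2|\theta|^2\qquad\text{for }|\theta|\le\Theta .
\end{equation}
This implies that all eigenvalues of $H_j$ lie in $[A,B]$.

\subsection{Screening Theorems}

The first theorem covers the $\varphi^4$ model at every coupling and temperature.

\begin{theorem}\label{thm1}
Consider a nearest-neighbor ferromagnet in any dimension, with $\beta$ in a compact subset of $(0,\infty)$. Fix the wavelet, $j$ and $R$.

(i) There are $t_0,C>0$ such that, if each $f_x$ is local at $x$,
\[
\D\Big(t\sum_xf_x\,\Big|\,\varphi_j\Big)\le C\,t^2L^d\qquad\text{for }|t|\le t_0 .
\]

(ii) If $\rho$ has a positive continuous density and $u$ is identifiable, then there are $A,B,\Theta,L_0>0$ such that (\ref{cond}) holds for $L\ge L_0\ell$. If $u$ grows at most quadratically, then $\Theta$ can be prescribed arbitrarily.

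No constant depends on $L$, on $\beta$ or on the $f_x$.
\end{theorem}

Here the constants may depend on $j$. The next theorem removes this dependence at the critical point of the planar Ising model, whose scaling limit is not Gaussian.

\begin{theorem}\label{thm2}
Consider the nearest-neighbor Ising model with $d=2$ and $\beta=\beta_c$, a bounded wavelet, and $a_j=\ell^{7/8}$.

(i) For each $R$ there is $C$ such that, for arbitrary functions $f_i$ of the spins in $Q_{R\ell}(\ell i)$,
\[
\D\Big(\sum_{i\in\Lambda_j}f_i\,\Big|\,\varphi_j\Big)\le C\sum_{i\in\Lambda_j}\log\big\langle e^{C(f_i-\av{f_i})}\big\rangle .
\]

(ii) For every $\Theta$, the upper bound in (\ref{cond}) holds at all scales. For the Haar wavelet and identifiable $u$, there are $j_0,L_0$ such that the lower bound holds whenever $j\ge j_0$ and $L\ge L_0\ell$.

No constant depends on $L$ or on $j$.
\end{theorem}

Part (i) says that, given a typical coarse field, a sum over blocks fluctuates no more than if the blocks were independent, up to constants. Without conditioning, the variance of $\sum_i\varphi_j(i)$ exceeds its independent value by a factor of order $(L/\ell)^{7/4}$.

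For power-law interactions, the upper bound is uniform in the scale in every dimension.

\begin{theorem}\label{thm3}
Suppose that $\beta_{xy}\ge\beta|x-y|^{-d-\alpha}$ for all $x\ne y$, with $\alpha,\beta>0$, and that the wavelet is bounded. If $F$ is $\lambda$-Lipschitz in each variable $\varphi(x)$, then
\[
\D(F|\varphi_j)\le C\beta^{-1}\lambda^2\ell^\alpha L^d ,
\]
where $C$ depends only on $d$, $\alpha$ and the wavelet. If $u$ is Lipschitz and $a_j=\ell^{\alpha/2}$, the upper bound in (\ref{cond}) holds for all $\theta$, with $B$ independent of $L$ and $j$.
\end{theorem}

This choice of $a_j$ matches the critical exponent $\zeta=\alpha$, which is proved for long-range $\varphi^4$ models slightly below their upper critical dimension \cite{lsw}.

\subsection{Gradient Descent and Stability}

WC-RG updates the couplings by matching model and data moments:
\[
\theta^{(t+1)}-\theta^{(t)}=\epsilon N_j^{-1}\Big(\av{\bU_j}_{\overline p_{j,\theta^{(t)}}p_j}-\av{\bU_j}\Big)=-\epsilon\nabla\Loss_j(\theta^{(t)}).
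\]

\begin{corollary}
If (\ref{cond}) holds, $\epsilon=1/B$ and $|\theta^{(0)}|\le\Theta/2$, then $|\theta^{(t)}|^2\le(1-A/B)^t|\theta^{(0)}|^2$.
\end{corollary}

Indeed, let $|\theta|\le\Theta/2$ and $g=\nabla\Loss_j(\theta)\neq0$. Convexity gives $\Loss_j(\theta)+g^T(\theta'-\theta)\le B|\theta'|^2/2$ for $|\theta'|\le\Theta$. Choosing $\theta'=\theta+\Theta g/(2|g|)$ shows that $|g|\le B\Theta$. We may then choose $\theta'=g/B$, which gives $g^T\theta\ge\Loss_j(\theta)+|g|^2/(2B)$. Hence
\[
|\theta-g/B|^2\le|\theta|^2-2\Loss_j(\theta)/B\le(1-A/B)|\theta|^2 .
\]
The number of gradient steps therefore does not grow with $L$.

The parametrization is also stable. In the setting of Theorem~\ref{thm2} or~\ref{thm3}, let $\widehat p_k$ be the law of $\varphi_k$ generated from coarse to fine scales, starting from $p_{J-1}$, with coupling errors $|\theta_j|\le\varepsilon\le\Theta$. The chain rule gives
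\[
\KL(p_k\|\widehat p_k)=\sum_{k<j<J}N_j\Loss_j(\theta_j)\le B\varepsilon^2N_k ,
\]
however many scales are used.

\subsection{Conservation of Singular Information}

Let $F=\sum_xf_x$ be as in Theorem~\ref{thm1}(i), and $q_0\propto e^{tF}p_0$. By (\ref{chain}),
\[
\KL(p_0\|q_0)=\KL(p_j\|q_j)+O(t^2L^d).
\]
This is a form of the RG postulate that the fast variables contribute only a regular term to the free energy. It does not require a renormalized Hamiltonian to exist in infinite volume.

The Fisher informations on $t$ carried by $\varphi$ and by $\varphi_j$ are $I_0=\Var(F)$ and $I_j=\Var(\av{F|\varphi_j})$. We obtain $0\le I_0-I_j\le2CL^d$. Hence $I_j/I_0\to1$ whenever the susceptibility $I_0/L^d$ diverges. This proves the prediction of Refs.~\cite{machta,raju} for block averages of nearest-neighbor ferromagnets, including the three-dimensional Ising model.

\section{Screening by Noisy Observations}\label{screening}

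The functional $\D(F|O)$ is convex in $F$, and is unchanged if a function of $O$ is added to $F$. By Jensen's inequality, it decreases when more is observed. Hence
\begin{equation}\label{degrade}
\D(F|\varphi_j)\le\D(F|O)
\end{equation}
if $O$ is a function of $\varphi_j$ and of an independent noise. Jensen's inequality also gives
\begin{equation}\label{estim}
\D(F|O)\le\log\av{e^{F-\widehat F}}
\end{equation}
for every function $\widehat F$ of $O$ with $\av{\widehat F}=\av F$.

A measure is {\it associated} if increasing functions are non-negatively correlated. By the FKG theorem \cite{fkg}, this holds if its density relative to a product measure is log-supermodular.

\begin{lemma}\label{assoc}
If a measure is associated and both $V+F$ and $V-F$ are increasing, then $\log\av{e^F}-\av F\le\log\av{e^V}+\log\av{e^{-V}}$.
\end{lemma}

To see this, put $X=(V+F)/2$ and $Y=(V-F)/2$. Association gives $\av{e^F}\le\av{e^X}\av{e^{-Y}}$. Association and Jensen's inequality give $\av{e^X}e^{\av Y}\le\av{e^V}$ and $\av{e^{-Y}}e^{-\av X}\le\av{e^{-V}}$. Combining the three inequalities proves the lemma.

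\subsection{Power-Law Interactions}

We prove Theorem~\ref{thm3}. Let $O=G^j\varphi+\tau^{-1/2}\xi$, where $\xi$ is a standard Gaussian white noise. Given $O$, the couplings become
\[
\beta_{xy}-\tau\sum_i\psi_{j,i}(x)\psi_{j,i}(y),
\]
and all other changes are single-site terms. The sum is at most $C\ell^{-d}$, and it vanishes for $|x-y|>C\ell$. For $\tau=c\beta\ell^{-\alpha}$, the conditional measure is therefore a ferromagnet, and it is associated.

Let $M=\sum_x\varphi(x)$ and $\widehat M=\ell^{d/2}\sum_iO_i$. By (\ref{unity}), $M-\widehat M$ is a centered Gaussian of variance $L^d/\tau$. Apply Lemma~\ref{assoc} given $O$, with $V=\lambda M$. With (\ref{degrade}) and (\ref{estim}), this gives
\[
\D(F|\varphi_j)\le\D(\lambda M|O)+\D(-\lambda M|O)\le\lambda^2L^d/\tau .
\]
For $F=-\theta^T\bU_j$ we can take $\lambda=C|\theta|\ell^{-(d+\alpha)/2}$. The bound becomes $C|\theta|^2N_j$, which completes the proof.

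\subsection{Nearest-Neighbor Interactions}

A nearest-neighbor model has no long-range couplings to absorb those created by the observation. The FKG condition then fails at any noise level. We use the following substitute, proved in App.~\ref{appA}.

\begin{lemma}\label{domin}
In the setting of Theorem~\ref{thm1}, there are $\delta_0>0$ and $K\ge1$, independent of $L$ and $\beta$, with the following property. Let $q\propto\exp(\delta_0\sum_xw_x)\,p_0$, where each $w_x$ is local at $x$. If $f$ is local at $x$ and $g$ is local at $y$, then
\[
|\Cov_q(f,g)|\le K\,\Cov_q(\varphi(x),\varphi(y)).
\]
\end{lemma}

We deduce Theorem~\ref{thm1}(i). Enlarge $R$ so that $\psi_{j,i}$ is supported in $Q_R(\ell i)$, and put $\delta=\delta_0/3$. Let $O=G^j\varphi+\xi/\delta$, where the $\xi_i$ are independent with density $e^{-|\xi|}/2$. Conditioning on $O$ multiplies $p_0$ by factors
\[
\exp\big(\delta|O_i|-\delta|O_i-\psi_{j,i}^T\varphi|\big).
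\]
Each exponent is $\delta$ times a local function, whatever the value of $O$.

Let $F=\sum_xf_x$ and $\Psi(t,h)=\log\av{e^{tF+hM}|O}$. Subscripts on $\Psi$ denote derivatives. Summing Lemma~\ref{domin} over $x$ and $y$ gives
\[
|\Psi_{tt}|,\ |\Psi_{th}|\le K\Psi_{hh}\qquad\text{for }|t|,|h|\le\delta .
\]
Replacing $F$ by $-F$ if necessary, take $t>0$ small, and put $k=2Kt$. Along the segment from $(0,-k)$ to $(t,0)$, of direction $(1,2K)$, the derivative of $\Psi_h$ is at least $K\Psi_{hh}$. That of $\Psi_t$ is at most $(K+2K^2)\Psi_{hh}$. Moreover, $\Psi_h$ increases along the segment from $(t,0)$ to $(0,k)$. Setting $\Gamma=\Psi_h(0,k)-\Psi_h(0,-k)$, we get
\[
\Psi_t(t,0)-\Psi_t(0,-k)\le(1+2K)\Gamma,\qquad\Psi_t(0,-k)-\Psi_t(0,0)\le K\Gamma .
\]
Convexity in $t$ now gives $\D(tF|O)\le4Kt\av\Gamma=2k\av\Gamma$. Convexity in $h$ gives $k\av\Gamma\le\D(2kM|O)+\D(-2kM|O)$. Finally, (\ref{estim}) with $\widehat M=\ell^{d/2}\sum_iO_i$ yields, for small $h$,
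\[
\D(hM|O)\le-N_j\log(1-h^2\ell^d/\delta^2)\le2h^2L^d/\delta^2 .
\]
Together with (\ref{degrade}), this proves Theorem~\ref{thm1}(i).

\subsection{All Scales of the Planar Ising Model}

Write $\sigma=\varphi$. To obtain constants independent of $j$, we observe one bounded function of the coarse field in each cell of a grid of mesh proportional to $\ell$. The next lemma, proved in App.~\ref{appB}, shows that an observed cell still acts ferromagnetically on its boundary.

\begin{lemma}\label{cell}
There are a power of two $K\ge R$ and constants $0<\delta\le1/2$ and $C$ with the following property. For every $j$, with $n=K\ell$ and $L\ge128n$, there is a function $v$ of $\varphi_j$ which depends only on the spins in $Q_n$ and satisfies $|v|\le1$. Let $\nu$ be the critical Ising measure on the cell $Q_{32n-1}$, with arbitrary real fields on its boundary sites, reweighted by $1+\delta v$ or by $1-\delta v$. For boundary sites $x,y$ and any function $f$ of the spins in $Q_n$,
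\[
\Cov_\nu(\sigma_x,\sigma_y)\ge0,\qquad
|\Cov_\nu(\sigma_x,f)|\le C\av{|f|}\,\Cov_\nu(\sigma_x,v),\qquad
\av{|f|}_\nu\ge\av{|f|}/C .
\]
\end{lemma}

We deduce Theorem~\ref{thm2}(i). Split the indices $i$ into classes modulo $64K$. By convexity of $\D$, it suffices to prove
\begin{equation}\label{oneclass}
\D(F|\varphi_j)\le C\sum_i\log\av{e^{f_i-\av{f_i}}}
\end{equation}
when $F=\sum_if_i$ runs over one class. If $L\le64n$, a class has at most one index and (\ref{estim}) applies. Otherwise, the cells centered at the points $\ell i$ are separated by walls of width one. Let $\omega$ denote the wall spins, and $v_i$ the translate of $v$ to the cell $i$. Add constants to the $f_i$ so that $\av{e^{f_i}}=1$.

Given $\sigma$, draw independent signs $O_i$ with mean $\delta v_i$. Given $O$ and $\omega$, the cells are independent, with laws $\nu$ as in the lemma. The boundary fields are increasing linear functions of $\omega$. By the first inequality of the lemma, the log-partition function of each cell has non-negative second derivatives in these fields. Hence the law of $\omega$ given $O$ is associated. Define
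\[
\widetilde F=\sum_i\log\av{e^{f_i}|\omega,O},\qquad V=\sum_ic_iv_i,\qquad\widetilde V=\av{V|\omega,O},
\]
with $c_i=C^2\av{|e^{f_i}-1|}$. The derivative of $\log\av{e^{f_i}}_\nu$ in the field at $x$ is $\Cov_\nu(\sigma_x,e^{f_i}-1)/\av{e^{f_i}}_\nu$. The other two inequalities of the lemma thus show that $\widetilde V\pm\widetilde F$ are increasing in $\omega$.

We have $\av{e^{\widetilde F}|O}=\av{e^F|O}$. Jensen's inequality gives $\av{\widetilde F}\le0$ and $\av{e^{\pm\widetilde V}|O}\le\av{e^{\pm V}|O}$. Lemma~\ref{assoc} therefore yields
\[
\D(F|O)\le-\av F+\D(V|O)+\D(-V|O).
\]
Apply (\ref{estim}) with $\widehat V=\sum_ic_iO_i/\delta$. Hoeffding's lemma, conditionally on $\sigma$, gives $\D(\pm V|O)\le\sum_ic_i^2/(2\delta^2)$. Pinsker's inequality gives $\av{|e^{f_i}-1|}^2\le-2\av{f_i}$. Since $-\av{f_i}=\log\av{e^{f_i-\av{f_i}}}$, Eq.~(\ref{oneclass}) follows from (\ref{degrade}).

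Parts (ii) of Theorems~\ref{thm1} and~\ref{thm2} are proved in App.~\ref{appC}.

\section{Conclusions and Discussions}

In a ferromagnet, fixing the coarse field screens the fluctuations of all extensive local observables. The reason is that they are dominated by the magnetization, which the coarse field measures. This establishes the Hessian conditioning predicted in Ref.~\cite{mobm} at each fixed scale of the $\varphi^4$ model, and uniformly over scales for the critical planar Ising model.

Reference~\cite{mobm} also predicts that the conditional Monte Carlo dynamics mixes in a time of order one. We have not proved this. It requires a decay of correlations for individual coarse fields, and such a property cannot be transferred from a noisy observation by (\ref{degrade}). Accordingly, our convergence rate counts exact gradient steps, in a model which contains the true conditional probability.

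Uniformity in $j$ remains open for nearest-neighbor $\varphi^4$ fields at general coupling, and for the three-dimensional Ising model. Our proof at all scales uses the planar gluing inequalities (\ref{glue}). A lower bound uniform in $j$ is also missing for power-law models.

\appendix

\section{Proof of Lemma \ref{domin}}\label{appA}

We use duplicated variables \cite{lebowitz}, in which the two-point function is a positive sum over edge sets. We then rewrite the perturbation as a positive reweighting of that sum.

\subsection{Duplicated field}

Write two copies as $\varphi=s+\sigma r$ and $\varphi'=s-\sigma r$, with $r_x\ge0$ and $\sigma_x=\pm1$. Under $\rho\otimes\rho$, we may take $\sigma_x$ to be a fair sign independent of $z_x=(s_x,r_x)$. Let $\pi$ be the law of $z_x$, and $|z|=|s|+r$. Then $\int e^{\kappa|z|^4}d\pi<\infty$. Fix $m\ge1$ such that $D=\{|z|\le m,\ r\ge1/m\}$ has $\pi(D)>0$.

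The weight of an edge $e=xy$ in the two copies is $b_e^0+b_e^1\sigma_x\sigma_y$, where
\[
b_e^0=e^{2\beta s_xs_y}\cosh(2\beta r_xr_y),\qquad b_e^1=e^{2\beta s_xs_y}\sinh(2\beta r_xr_y).
\]
Identify an edge set $\eta$ with its indicator, and let $\partial\eta$ be its set of vertices of odd degree. With $\sigma_Y=\prod_{x\in Y}\sigma_x$, define
\[
[\Phi]=\sum_\eta\sum_\sigma\int\Phi(z,\sigma,\eta)\,\sigma_{\partial\eta}\prod_eb_e^{\eta_e}\prod_x\pi(dz_x).
\]
If $\Phi$ does not depend on $\eta$, this is a fixed positive multiple of its average under $p_0\otimes p_0$. If $\Phi\ge0$ does not depend on $\sigma$, then $[\Phi\,\sigma_x\sigma_y]\ge0$.

Put $\Delta f=f(\varphi)-f(\varphi')$ and $W=\prod_x(1+v_x)$, where $v_x=e^{\delta_0(w_x(\varphi)+w_x(\varphi'))}-1$. Then
\begin{equation}\label{covdup}
\Cov_q(f,g)=\frac{[\Delta f\,\Delta g\,W]}{2[W]} .
\end{equation}

\subsection{Polymers}

A {\it polymer} is a non-empty connected set $X$ of sites. We write $\partial X$ for its outer boundary. A family of polymers is {\it compatible} if they are disjoint and non-adjacent. Call a site {\it large} if $|z_x|>T$, where $T\ge1$ will be chosen below.

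For $I\subset\Lambda$, let $S(I)$ consist of the cubes $Q_R(x)$, $x\in I$, and of all sites reached from them along paths of large sites. Expanding $W$ and splitting $S(I)$ into connected components gives
\[
W=\sum_{\mathcal X\text{ compatible}}\ \prod_{X\in\mathcal X}k_X,\qquad k_X=\sum_{I:\,S(I)=X}\ \prod_{x\in I}v_x .
\]
The activity $k_X$ depends on $z$ in $X\cup\partial X$ and on $\sigma$ in $X$. It is even in $\sigma$, and it vanishes if $\partial X$ contains a large site.

We need two marked versions of this expansion. For $\delta_0^2\Delta f\Delta g\,W$, treat $\delta_0\Delta f$ and $\delta_0\Delta g$ as two further factors $v$, attached to $Q_R(x)$ and $Q_R(y)$, which are always present. The sum then runs over compatible families which cover $x$ and $y$. For $r_x\sigma_xr_y\sigma_yW$, keep all families. Attach $r_x\sigma_x$ to the polymer containing $x$ if there is one, and do the same for $y$. In both versions, the polymers which avoid $x$ and $y$ keep their activities $k_X$. The parity in $\sigma$ of each activity is that of the number of marks it carries.

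\subsection{Removing the signs}

Let $k$ be one of these activities, on a polymer $X$. Let $\sigma_{Y'}$ be the product of the signs at its marks. Expand $k=\sum_{Y\subset X}k^Y(z)\sigma_Y$, where $|Y|$ and $|Y'|$ have the same parity. Since $X$ is connected, there is an edge set $\tau_Y$ inside $X$ with $\partial\tau_Y=Y\triangle Y'$. Let $b_X(z,\eta)$ be the product of the $b_e^{\eta_e}$ over the edges meeting $X$. Define
\[
\widetilde k(z,\eta)=\mathbf 1_{z_X\in D^X}\sum_Y\frac{\int k^Y\,b_X(\cdot,\eta\triangle\tau_Y)\,d\pi^X}{\int_{D^X}b_X(\cdot,\eta)\,d\pi^X},
\]
where the integrals are over $z_X$ and $0/0=0$. Changing $\eta$ into $\eta\triangle\tau_Y$ in each term gives
\begin{equation}\label{replace}
[k\,\Phi]=[\widetilde k\,\sigma_{Y'}\Phi]
\end{equation}
whenever $\Phi$ depends neither on $z_X$ nor on the edges inside $X$. We can apply (\ref{replace}) successively to all the polymers of a compatible family.

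We now bound $\widetilde k$. For an edge $e=ab$ inside $X$, both weights are at most $e^{\beta(|z_a|^2+|z_b|^2)}$, and they are at least $c$ on $D^2$. For an edge with $a\in X$ and $b\in\partial X$, the value $\eta_e$ is the same in the numerator and the denominator. We may assume $|z_b|\le T$. Since $t\le\sinh t\le te^t$, both $b_e^0$ and $b_e^1/r_b$ are at most $Ce^{C(|z_a|^2+T^2)}$, and at least $ce^{-CT^2}$ when $z_a\in D$. The factors $r_b$ cancel in the ratio. If one of them vanishes, so do both integrals. Hence
\[
|\widetilde k|\le\int\sup_{\sigma,\,z_{\partial X}}|k|\ \prod_{a\in X}Ce^{C(|z_a|^2+T^2)}\,\pi(dz_a).
\]

Put $n=(2R+1)^d+2$. Each cube has at most $n$ sites, and each site lies in the cubes of at most $n$ factors $v$. For small $\delta_0$, each factor satisfies
\[
|v|\le C\delta_0\exp\Big(\frac\kappa{4n}\sum_{a\in\text{cube}}(1+|z_a|^4)\Big).
\]
The attached factors $r_x,r_y$ are absorbed in $e^{C|z_a|^2}$. Consider one of the at most $2^{|X|}$ terms $I$ of $k$. A site covered by its cubes contributes at most $Ce^{CT^2}\delta_0^{1/n}$ to the integral. Any other site of $X$ is large, and contributes at most $Ce^{CT^2-\kappa T^4/2}$. Given $\varepsilon>0$, we can thus choose first $T$ and then $\delta_0\le1$ so that $m^2|\widetilde k|\le\varepsilon^{|X|}$ for all activities.

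Finally, divide each marked $\widetilde k$ by the values of $r$ at its marks. These are at least $1/m$ where $\widetilde k\ne0$. We obtain
\begin{equation}\label{xi}
\delta_0^2[\Delta f\Delta g\,W]=[\Xi'\,r_xr_y\sigma_x\sigma_y],\qquad
[\Delta\varphi(x)\Delta\varphi(y)\,W]=4[\Xi''\,r_xr_y\sigma_x\sigma_y].
\end{equation}
Here $\Xi'$ and $\Xi''$ are polymer sums with real activities, independent of $\sigma$ and bounded by $\varepsilon^{|X|}$. Their activities agree on the polymers which avoid $x$ and $y$. The sum $\Xi''$ runs over all compatible families, and $\Xi'$ over those which cover $x$ and $y$.

\subsection{Positivity}

We use the classical induction for polymer gases \cite{gruber}. Choose $\varepsilon$, depending only on $d$, such that $\sum_{X\ni a}(2^{2d+1}\varepsilon)^{|X|}\le1/2$. Fix $z$ and $\eta$, and let $Z(V)$ be the part of $\Xi''$ made of families inside $V$. For $a\in V$,
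\[
|Z(V)-Z(V\setminus a)|\le\sum_{a\in X\subset V}\varepsilon^{|X|}\,\big|Z\big(V\setminus(X\cup\partial X)\big)\big| .
\]
Since $|X\cup\partial X|\le(2d+1)|X|$, induction on $|V|$ gives $Z(V)\ge Z(V\setminus a)/2>0$.

With $Z_0=Z(\Lambda\setminus\{x,y\})$, it follows that $\Xi''\ge Z_0/4$. Summing over the one or two polymers which cover $x$ and $y$ gives $|\Xi'|\le(\frac12+\frac14)Z_0$. Thus $|\Xi'|\le4\Xi''$ pointwise. By (\ref{covdup}), (\ref{xi}) and the positivity of $[\,\cdot\,\sigma_x\sigma_y]$, the lemma holds with $K=\delta_0^{-2}$.

\section{Proof of Lemma \ref{cell}}\label{appB}

\subsection{Known estimates}

We use the following facts. The first three concern the planar Ising model at $\beta_c$.

(a) In the plane, $\av{\sigma_x\sigma_y}$ is bounded above and below by multiples of $(1+|x-y|)^{-1/4}$. With plus boundary conditions on $Q_n$, $\av{\sigma_0}^+\le Cn^{-1/8}$ \cite{wu,dhn}.

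(b) In the Fortuin--Kasteleyn representation on $Q_{2n}\setminus Q_n$, with any boundary condition, the annulus has no open crossing with probability at least $c$ \cite{dhn}.

(c) If $S_b$ is the total spin of a square of side $b$ with plus boundary conditions, then $\sup_b\av{\exp(tb^{-15/8}S_b)}^+<\infty$ for each $t$ \cite{cgn1}.

(d) Consider an associated bond percolation on $\mathbb Z^2$ which is invariant under the lattice symmetries. If a rectangle is crossed in the short direction with probability at least $c$, it is crossed in the long direction with probability at least $c'>0$, which depends only on $c$ and on the aspect ratio \cite{kst}.

Fact (b) implies the standard {\it mixing property}: the laws of the spins in $Q_n$, given any two configurations outside $Q_{2n}$, are within a constant factor of each other. We recall why. Let $Z(\sigma,\omega)$ be the partition function of the annulus, with inner spins $\sigma$ and outer spins $\omega$. By FKG, $\log Z$ is supermodular. Hence $Z(\sigma,\omega)/Z(\sigma,-)$ is increasing in $\sigma$, and the ratio of its extreme values is at most $Z(+,+)^2/Z(+,-)^2$. Now $Z(+,-)/Z(+,+)$ is the probability in (b), with both boundaries wired together.

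The torus, the plane and the cell thus give comparable laws to the spins in $Q_{8n}$.

\subsection{Disagreement clusters}

We use the cluster swapping of Refs.~\cite{sheffield,ahp}. Add a spin in $\{-1,0,1\}$ at the middle of each edge. If the two endpoints agree, it copies them with probability $p=1-e^{-2\beta}$. In all other cases it is $0$. The extended measure is a product of half-edge weights. These equal $\sqrt p$, $\sqrt{1-p}$ or $0$, according as the middle spin is equal to the endpoint, zero, or opposite to it. They are log-supermodular, so the extended measure is associated in any external field.

Let $\PP$ be the law of two independent extended copies $\sigma,\sigma'$. Then $(\sigma,-\sigma')$ is associated. Write $x\lr Y$ if a path on which $\sigma\ne\sigma'$ joins $x$ to $Y$. The sign of $\sigma-\sigma'$ is constant along such a path. The existence of a {\it positive} path is increasing in $(\sigma,-\sigma')$. Exchanging the two copies on the cluster of a given site preserves $\PP$ and all clusters. In particular,
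\begin{equation}\label{covconn}
\Cov(\sigma_x,\sigma_y)=2\PP(x\lr y).
\end{equation}

Crossing estimates for this and related percolations appear in Refs.~\cite{dhx,ahl}. We derive those we need, starting in the plane. The probability of a positive path from $0$ to $\partial Q_n$ can only increase if we impose $\sigma=+$ and $\sigma'=-$ on $\partial Q_n$. By swapping, it then equals $\av{\sigma_0}^+$. Thus $\PP(0\lr\partial Q_n)\le Cn^{-1/8}$. Clusters are therefore finite, and (\ref{covconn}) holds in the plane. For $y=(100n,0)$, (a) and mixing give
\[
cn^{-1/4}\le\PP(0\lr y)\le C\,\PP(0\lr\partial Q_n)^2\ \PP(\partial Q_{4n}\lr\partial Q_{8n}).
\]
Hence $\PP(0\lr\partial Q_n)\ge cn^{-1/8}$, and the annulus is crossed with probability at least $c$. By symmetry, a $4n\times16n$ rectangle has a positive crossing in the short direction with probability at least $c$. By (d) and association, a positive circuit runs around the annulus between $Q_{4n}$ and $Q_{8n}$ with probability at least $c$.

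Mixing transfers these lower bounds to the cell, uniformly in its boundary fields. From now on $\PP$, $\mathbb E$ and $\Cov$ refer to the cell without reweighting. Let $x,y$ be boundary sites, $z\in Q_n$, and $\pi_x=\PP(x\lr Q_{4n})$. Then
\begin{equation}\label{glue}
\PP(x\lr Q_{4n},\,y\lr Q_{4n})\le C\,\PP(x\lr y),\qquad\PP(x\lr z)\ge c\,n^{-1/8}\pi_x .
\end{equation}
For the first inequality, requiring both paths to be positive costs at most a factor $4$, by swapping. By association, adding the positive circuit costs a constant factor, and the circuit joins the two paths. For the second, join in the same way a positive path from $x$ to $Q_{4n}$ and one from $z$ to $\partial Q_{8n}$.

\subsection{The observed cell}

Let $w=1\pm\delta v$, where for now $v$ is any function of the spins in $Q_n$ with $|v|\le1$. Primes denote evaluation at $\sigma'$, and $\Delta f=f-f'$. For all $f,g$,
\[
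2(\mathbb Ew)^2\,\Cov_\nu(g,f)=\mathbb E(\Delta g\,\Delta f\,ww').
\]
If $\Phi$ depends on the two copies in $Q_{4n}$, then swapping the cluster of $x$ when it misses $Q_{4n}$ gives $|\mathbb E(\Delta\sigma_x\Phi)|\le2\pi_x\sup|\Phi|$. Take for $\Phi$ the conditional expectation of $\Delta f\,ww'$ given both copies outside $Q_{2n}$. Mixing bounds it by $C\av{|f|}$, so
\begin{equation}\label{upper}
|\Cov_\nu(\sigma_x,f)|\le C_1\pi_x\av{|f|}.
\end{equation}
This includes the case $w=1$. Let $S=n^{-15/8}\sum_{z\in Q_n}\sigma_z$. By (\ref{covconn}) and (\ref{glue}), $\Cov(\sigma_x,S)\ge c_1\pi_x$. The constants $c_1$ and $C_1$ are absolute.

We now choose $v$. Let $\widetilde S=n^{-15/8}\ell\sum_i\psi_{j,i}^T\sigma$, summed over the $\psi_{j,i}$ supported in $Q_n$. This is a function of $\varphi_j$. By (\ref{unity}), $n^{15/8}(S-\widetilde S)$ is a combination of $O(n\ell)$ spins of $Q_n$, with bounded coefficients. By (a) and mixing, $\av{(S-\widetilde S)^2}\le C\ell/n=C/K$ and $\av{S^2}\le C$. Let $v$ be $\widetilde S/T$ clipped to $[-1,1]$. For $K$ and $T$ large, independently of $j$, we have $\av{|S-Tv|}\le c_1/(2C_1)$. Equation~(\ref{upper}) then gives $\Cov(\sigma_x,v)\ge c_1\pi_x/(2T)$.

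Since $|ww'-1|\le3\delta$, we have $|\mathbb E(\Delta\sigma_x\Delta v\,(ww'-1))|\le12\delta\pi_x$. Hence $\Cov_\nu(\sigma_x,v)\ge c\pi_x$ for small $\delta$. With (\ref{upper}), this proves the second inequality of the lemma.

For the first, suppose that $x$ and $y$ are not connected and that one of their clusters misses $Q_{4n}$. Swapping that cluster reverses $\Delta\sigma_x\Delta\sigma_y$ and preserves $ww'$, so these configurations cancel. By (\ref{glue}),
\[
|\mathbb E(\Delta\sigma_x\Delta\sigma_y(ww'-1))|\le C\delta\,\PP(x\lr y).
\]
For small $\delta$ this is at most $\mathbb E(\Delta\sigma_x\Delta\sigma_y)=4\PP(x\lr y)$, so $\Cov_\nu(\sigma_x,\sigma_y)\ge0$. The third inequality follows from mixing and $1/2\le w\le3/2$.

\section{Two-Sided Bounds on the Loss}\label{appC}

\subsection{Upper bounds}

In Theorem~\ref{thm1}, $\theta^T\bU_j$ is $C|\theta|$ times a sum of local functions, for a suitable $R$. Part (i) gives the upper bound for small $\theta$. The interaction energy is at most $d\beta\sum_x\varphi(x)^2$ in absolute value, so for every $a>0$,
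\begin{equation}\label{moment}
\log\big\langle e^{a\sum_x\varphi(x)^2}\big\rangle\le C(a)L^d .
\end{equation}
If $u$ grows at most quadratically, $\Loss_j$ is therefore bounded on each ball, uniformly in $L$. This extends the upper bound to any $\Theta$.

In Theorem~\ref{thm2}, consider a square of side $b$ with any boundary condition $\omega$, and weights $|g_x|\le b^{-15/8}$. Split $g$ into its positive and negative parts. The Cauchy--Schwarz, FKG and Griffiths inequalities, with spin-flip symmetry and (c), give
\begin{equation}\label{expmom}
\av{e^{\sum_xg_x\sigma_x}}^\omega\le\av{\exp(2b^{-15/8}S_b)}^+\le C .
\end{equation}
Each $X=\varphi_{j-1}(i)$ is a combination of the spins in a square of side $C\ell$, with weights $O(\ell^{-15/8})$. Tile this square by squares of side of order $\ell(1+|t|)^{-8/15}$, and apply (\ref{expmom}) to each in turn. We get $\log\av{e^{tX}}\le C(1+|t|^{16/15})$. If that side is less than one, the same bound follows from $|X|\le C\ell^{1/8}$.

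Thus $X$ has tails at most $Ce^{-cx^{16}}$, and $\av{e^{aX^4}}\le C(a)$ for every $a$. For the terms $f_i$ of $-\theta^T\bU_j$, each logarithm in Theorem~\ref{thm2}(i) is then at most $C|\theta|^2$ when $|\theta|\le\Theta$.

\subsection{Lower bounds from an overlap}

By compactness of the unit sphere, it suffices to treat the $\theta$ whose direction is close to a given unit vector. Take $z,e,t$ from (\ref{ident}) for that vector. Let $\Omega$ be a cube of side $C\ell$, made of blocks of side $\ell$. Choose it to contain the support of the wavelet $(G^T)^{j-1}e$, and the supports of all terms of $\bU_j$ affected by $e$. For $L\ge L_0\ell$, the torus holds $cN_j$ disjoint, non-adjacent translates of $\Omega$ by multiples of $2\ell$.

For Theorem~\ref{thm1}, let $X$ be the field $\varphi$ in $\Omega$, and put $h=ta_{j-1}(G^T)^{j-1}e$. For Theorem~\ref{thm2}, let $X\in\mathbb R^N$ be the field $\varphi_{j-1}$ in $\Omega$, where $N$ does not depend on $j$. It lies on a lattice of mesh $2/m$, with $m=(\ell/2)^{15/8}$. Put $h=t_je$, where $t_j$ is a multiple of $4/m$ closest to $t$. The non-zero entries of $e$ are $\pm1/2$, so the shift by $h$ preserves this lattice.

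By continuity, there are a ball $\mathcal B$ and $\gamma>0$ such that shifting $X\in\mathcal B$ by $h$ changes $\theta^T\bU_j$ by at least $\gamma|\theta|$. In the Ising case this holds for all large $j$, with the same $\mathcal B$ and $\gamma$. Let $P$ be the conditional density of $X$ given the field outside $\Omega$, and define the overlap
\[
o=\int_{\mathcal B}\min\big(P(x),P(x+h)\big)\,dx .
\]
In the Ising case, $P$ is a mass function and the integral is a sum.

Let $O$ consist of the field outside the cubes and, in each cube, the projection of $X$ orthogonally to $h$. It determines $\varphi_j$, so $N_j\Loss_j(\theta)\ge\D(-\theta^T\bU_j|O)$. Given $O$, each $X$ lies on a line, and the cubes are independent. Moreover, $-\theta^T\bU_j$ is a constant plus one centered term $V$ for each cube.

For $x\in\mathcal B$ on such a line, $|V|\ge\gamma|\theta|/2$ at $x$ or at $x+h$. If $o'\le1$ is the overlap of the conditional law on this line, then for $|\theta|\le\Theta$,
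\[
\log\av{e^V|O}=\log\big(1+\av{e^V-1-V|O}\big)\ge c\,o'|\theta|^2 .
\]
Since $\av{o'}=\av o$, summing over the cubes gives $\Loss_j(\theta)\ge c\av o|\theta|^2$.

For Theorem~\ref{thm1}, Eq.~(\ref{moment}) and translation invariance give $\av{\varphi(x)^2}\le C$. The field on the outer boundary of $\Omega$ is therefore bounded by a constant with probability at least $1/2$. On this event, $P$ is bounded below on compact sets, because $\rho$ has a positive continuous density. Hence $\av o\ge c$, which proves Theorem~\ref{thm1}(ii).

\subsection{Block spin densities of the Ising model}

It remains to show that $o\ge c$ for all large $j$ and all boundary conditions $\omega$ on $\Omega$. We first prove
\begin{equation}\label{fourier}
|\av{e^{\mathrm ik^TX}}^\omega|\le Ce^{-c|k|^{16/15}}\qquad\text{for }|k|_\infty\le\pi m/2 .
\end{equation}
Camia, Garban and Newman \cite{cgn2} obtained this decay for the continuum magnetization. We need it on the lattice, jointly for several blocks.

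The total spin $S_b$ of a square of side $b$ satisfies, for any boundary condition,
\[
\Var(S_b)\ge cb^{15/4},\qquad\av{S_b^4}\le Cb^{15/2}.
\]
The second bound follows from (\ref{expmom}). For the first, covariances are non-negative, so we may keep only a concentric square of side about $b/3$ and use mixing and (a). For bounded $b$ the bound is immediate. Introducing an independent copy of $S_b$ and expanding a cosine gives
\[
|\av{e^{\mathrm i\lambda S_b}}|^2\le1-c\lambda^2b^{15/4}+C\lambda^4b^{15/2}.
\]
For a small fixed $\varepsilon$, this is at most $1-c'$ when $\varepsilon/4\le\lambda b^{15/8}\le\varepsilon$. Such an integer $b$ exists if $0<\lambda\le\varepsilon$. If $\varepsilon<\lambda\le\pi/2$, take $b=1$. The bound $1-c'$ then holds because a spin takes each value with probability at least $c$.

To prove (\ref{fourier}), we may suppose that $|k|$ is large. Take $\lambda=|k|_\infty/m$, and a block of side $\ell/2$ where this maximum is attained. It contains at least $c(\ell/b)^2\ge c|k|^{16/15}$ non-adjacent squares of side $b$. They are independent given all other spins. Multiplying their characteristic functions proves (\ref{fourier}).

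By Fourier inversion, $(m/2)^NP(x)$ coincides on the lattice with
\[
g_{j,\omega}(x)=(2\pi)^{-N}\int_{|k|_\infty\le\pi m/2}e^{-\mathrm ik^Tx}\,\av{e^{\mathrm ik^TX}}^\omega\,dk .
\]
Since $16/15>1$, these functions are entire, and uniformly bounded on compact subsets of $\mathbb C^N$.

Suppose that $o\to0$ along a sequence of pairs $(j,\omega)$ with $j\to\infty$. By Montel's theorem, a subsequence of $g_{j,\omega}$ converges locally uniformly to an entire function $g$, which is non-negative on $\mathbb R^N$. It is not identically zero, because the laws of $X$ are tight by (\ref{expmom}). Hence $g>0$ almost everywhere on $\mathbb R^N$. But $o$ is a Riemann sum, which converges to
\[
\int_{\mathcal B}\min\big(g(x),g(x+te)\big)\,dx>0 .
\]
This contradiction completes the proof of Theorem~\ref{thm2}(ii).

\begin{thebibliography}{99}
\bibitem{wilson} K. G. Wilson, Phys. Rev. B {\bf 4}, 3184 (1971).
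\bibitem{mobm} T. Marchand, M. Ozawa, G. Biroli, and S. Mallat, Wavelet Conditional Renormalization Group, arXiv:2207.04941 (2022).
\bibitem{machta} B. B. Machta, R. Chachra, M. K. Transtrum, and J. P. Sethna, Science {\bf 342}, 604 (2013).
\bibitem{raju} A. Raju, B. B. Machta, and J. P. Sethna, Information loss under coarse-graining: a geometric approach, arXiv:1710.05787.
\bibitem{cg} M. Cassandro and G. Gallavotti, Nuovo Cimento B {\bf 25}, 691 (1975).
\bibitem{bmo} G. Benfatto, E. Marinari, and E. Olivieri, J. Stat. Phys. {\bf 78}, 731 (1995).
\bibitem{gk} K. Gaw\c{e}dzki and A. Kupiainen, Commun. Math. Phys. {\bf 99}, 197 (1985).
\bibitem{bco} L. Bertini, E. N. M. Cirillo, and E. Olivieri, J. Stat. Phys. {\bf 97}, 831 (1999).
\bibitem{hk} K. Haller and T. Kennedy, J. Stat. Phys. {\bf 85}, 607 (1996).
\bibitem{efs} A. C. D. van Enter, R. Fern\'andez, and A. D. Sokal, J. Stat. Phys. {\bf 72}, 879 (1993).
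\bibitem{guth} F. Guth, E. Lempereur, J. Bruna, and S. Mallat, Conditionally strongly log-concave generative models, arXiv:2306.00181.
\bibitem{lm} E. Lempereur and S. Mallat, Hierarchic flows to estimate and sample high-dimensional probabilities, arXiv:2405.03468.
\bibitem{bandini} G. Bandini, G. Biroli, P. Charbonneau, and A. Gambassi, Overcoming critical slowing down in frustrated spin systems by learned multiscale sampling, arXiv:2608.31114.
\bibitem{fkg} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, Commun. Math. Phys. {\bf 22}, 89 (1971); C. J. Preston, {\it ibid.} {\bf 36}, 233 (1974).
\bibitem{newman} J. L. Lebowitz, Commun. Math. Phys. {\bf 28}, 313 (1972); C. M. Newman, {\it ibid.} {\bf 74}, 119 (1980).
\bibitem{eam} A. El Alaoui and A. Montanari, IEEE Trans. Inf. Theory {\bf 68}, 7423 (2022).
\bibitem{daub} I. Daubechies, {\it Ten Lectures on Wavelets} (SIAM, 1992).
\bibitem{lsw} M. Lohmann, G. Slade, and B. C. Wallace, J. Stat. Phys. {\bf 169}, 1132 (2017).
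\bibitem{lebowitz} J. L. Lebowitz, Commun. Math. Phys. {\bf 35}, 87 (1974).
\bibitem{gruber} C. Gruber and H. Kunz, Commun. Math. Phys. {\bf 22}, 133 (1971).
\bibitem{wu} T. T. Wu, Phys. Rev. {\bf 149}, 380 (1966).
\bibitem{dhn} H. Duminil-Copin, C. Hongler, and P. Nolin, Commun. Pure Appl. Math. {\bf 64}, 1165 (2011).
\bibitem{cgn1} F. Camia, C. Garban, and C. M. Newman, Ann. Probab. {\bf 43}, 528 (2015).
\bibitem{kst} L. K\"ohler-Schindler and V. Tassion, Crossing probabilities for planar percolation, Duke Math. J. {\bf 172}, 809 (2023), Theorem 1.
\bibitem{sheffield} S. Sheffield, {\it Random Surfaces}, Ast\'erisque {\bf 304} (2005).
\bibitem{ahp} M. Aizenman, M. Harel, and R. Peled, J. Stat. Phys. {\bf 180}, 304 (2020).
\bibitem{dhx} J. Ding, F. Huang, and A. Xia, A phase transition and critical phenomenon for the two-dimensional random field Ising model, arXiv preprint (2023).
\bibitem{ahl} T. Alcalde L\'opez, L. Heeney, and M. Lis, The Ising magnetisation field and the Gaussian free field, arXiv:2602.05886.
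\bibitem{cgn2} F. Camia, C. Garban, and C. M. Newman, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 52}, 146 (2016).
\end{thebibliography}

\end{document}
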